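\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\tM}{\tilde{\mathbf M}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{When Adaptive Decentralized Estimation Can Replace Pinning in Networks with Parameter Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Here, we ask whether the gradient estimator that cancels parameter mismatch in a network can also do the work of the pinning feedback. For parameters that enter distinct state equations, one each, and an ergodic reference satisfying a nonresonance condition, we find the exact exponential rate that holds uniformly for large estimator gains. When this rate is negative, the states and the estimates converge from small state errors, and the tolerated mismatch grows without bound with the gains. In the adapted coordinates, a neighbor with a different gain acts as a pinning controller. For Lipschitz nodes with positive definite inner coupling and a bounded, uniformly definite square regressor, we obtain global convergence without pinning under a minimum degree condition. With more parameters than states, pinning can remain necessary for all gains. Finally, Lorenz networks with identity inner coupling and large gains are shown to converge locally to non-equilibrium ergodic references with no pinning, and even with no links, for six of the seven possible sets of adapted parameters.
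\end{abstract}

\textbf{\textit{Index terms}:} Synchronization, complex networks, adaptive control, pinning control, parameter estimation, averaging, Lorenz system.

\section{Introduction}

The usual way to drive a network of oscillators to a reference trajectory is pinning, that is, linear feedback of the tracking error at some of the nodes \cite{Wang02,Chen07}. Its strength is measured by the smallest eigenvalue of $\mb L+\mb C$, where $\mb L$ is the Laplacian and $\mb C$ is the diagonal matrix of feedback gains. Much effort has gone into making this eigenvalue large \cite{Liu18}.

When the nodes have mismatched parameters, pinning alone leaves a residual error. In \cite{Manaffam15}, each node is therefore given a gradient estimator with a gain $k_i>0$. Convergence is proved under the pinning condition
\begin{align}\label{eq:pin}
\mb I_N\otimes\mb F-(\mb L+\mb C)\otimes\mb H^{(s)}\prec\mb 0,
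\end{align}
where $\mb F\succeq\mb 0$ is a one-sided Lipschitz bound on the node dynamics and $\mb H$ is the inner coupling matrix. There and in \cite{Manaffam16}, estimation is viewed as reducing the problem to ordinary pinning. Condition \eqref{eq:pin} does not involve the $k_i$, and it cannot hold if $\mb C=\mb 0$. However, the Lorenz network simulated in \cite{Manaffam15} converges although it violates \eqref{eq:pin} by a wide margin. This raises a question: \emph{do the estimators stabilize the network by themselves, and by how much?}

Estimation of the parameters of chaotic systems by synchronization has a long history \cite{Parlitz96}. The convergence proofs known to us first stabilize the state error by other means, such as passification \cite{Fradkov97}, observer feedback \cite{Loria09}, strong nudging \cite{Carlson21}, or strong coupling with stable blended dynamics \cite{Shim25}. Synchronization by parameter changes alone has been demonstrated numerically, for other control laws, in \cite{Lai93,John94}. The mechanism used below also has precedents. A fast rotation can stabilize a linear system of negative trace \cite{Arnold83,Crauel07}, and detuned oscillators can damp each other through diffusive coupling, which is known as amplitude death \cite{Aronson90}. Our change of variables is that of classical averaging \cite{Sanders07}, with an approximate solution of the commutator equation as in adiabatic theory without a gap \cite{Avron99}. In the present problem the rotation cannot be designed. It is dictated by the regressor and depends on the state, and its frequencies may vanish and cross along the reference.

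In this paper, we keep the control law of \cite{Manaffam15} unchanged. First, for parameters that enter distinct equations and a nonresonant ergodic reference, we compute the exact local rate that holds uniformly for large gains. In the adapted coordinates, the off-diagonal entries of the Jacobian drop out, and so do the entries of $\mb L$ that join nodes with different gains. Then we relax \eqref{eq:pin}, locally for nonresonant regressors of full column rank, and globally for Lipschitz nodes with uniformly definite regressors. Next, we give limits that no choice of gains can beat. Finally, we apply the results to Lorenz networks. As in \cite{Manaffam15}, every estimator has access to the reference. What is saved is the state feedback, so that a node is actuated only through its own parameters.

\subsection{Notations and Symbols}
Bold letters denote vectors and matrices, and calligraphic letters denote matrices acting on the error of the whole network. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or the norm it induces. We write $\mb A^{(s)}=(\mb A+\mb A^T)/2$ and $[\mb A,\mb B]=\mb A\mb B-\mb B\mb A$. The indices $i,j$ refer to nodes, and $l,p$ to coordinates.

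\section{System Model}

Consider $N$ nodes with states $\mb x_i\in\mathbb R^n$ and constant unknown mismatches $\bga_i\in\mathbb R^m$, under the law of \cite{Manaffam15}:
\begin{align}
\dot{\mb x}_i&=\mb f(\mb x_i)+\mb G(\mb x_i)\bga_i+\mb u_i+\sum_{j}a_{ij}\mb H(\mb x_j-\mb x_i),\nonumber\\
\mb u_i&=-c_i\mb H(\mb x_i-\mb s)-\mb G(\mb x_i)\hat{\bga}_i,\label{eq:net}\\
\dot{\hat{\bga}}_i&=k_i\mb G(\mb x_i)^T(\mb x_i-\mb s).\nonumber
\end{align}
The reference solves $\dot{\mb s}=\mb f(\mb s)$, $\mb s(0)=\mb s^0$. The field $\mb f$ is $C^2$ with Jacobian $\mb J$, and the regressor $\mb G$ is $C^1$. Further, $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, $c_i\ge0$ and $k_i>0$. The network need not be connected.

Let $d_i=\sum_ja_{ij}$, $\mb L=\diag(d_i)-[a_{ij}]$, $\mb C=\diag(c_i)$ and $\mb M=\mb L+\mb C$. Define
\[
\mb e_i=\mb x_i-\mb s,\quad \mb z_i=\frac{\bga_i-\hat{\bga}_i}{\sqrt{k_i}},\quad \bxi_i=(\mb e_i,\mb z_i),
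\]
and let $\mb e,\mb z,\bxi$ be the stacked vectors. Then
\begin{align}
\dot{\mb e}_i&=\mb f(\mb x_i)-\mb f(\mb s)-\sum_jM_{ij}\mb H\mb e_j+\sqrt{k_i}\,\mb G(\mb x_i)\mb z_i,\nonumber\\
\dot{\mb z}_i&=-\sqrt{k_i}\,\mb G(\mb x_i)^T\mb e_i.\label{eq:err}
\end{align}
Let $\tM$ be obtained from $\mb M$ by setting $M_{ij}$ to zero whenever $k_i\ne k_j$. The diagonal is left unchanged. We put
\[
\mu_0=\lambda_{\min}(\mb M),\qquad \tilde\mu=\lambda_{\min}(\tM).
\]
Except in Theorems \ref{th:global} and \ref{th:limits}, the gains are
\[
k_i=(\omega\kappa_i)^2,
\]
where the $\kappa_i>0$ are fixed and $\omega$ is large.

\begin{ass}\label{as:ref}
The nominal flow has a compact forward invariant set $\Omega$ carrying an ergodic invariant probability measure $\nu$.
\end{ass}
We write $\av\phi=\int\phi\,d\nu$. A reference in $\Omega$ is called \emph{typical} if $t^{-1}\int_0^t\phi(\mb s(u))\,du\to\av\phi$ for every continuous $\phi$. By Birkhoff's theorem, $\nu$-almost every (a.e.) reference is typical. This covers periodic orbits as well as chaotic ones.

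\begin{ass}\label{as:res}
For $\nu$-a.e.\ $\mb s$, the matrix $\mb G(\mb s)$ has rank $m$, and its singular values $\theta_1,\dots,\theta_m$ satisfy $\kappa_i\theta_l\ne\kappa_j\theta_p$ for all $l,p$ whenever $\kappa_i\ne\kappa_j$.
\end{ass}
The second requirement excludes only countably many ratios $\kappa_i/\kappa_j$, since the distribution of $\theta_p/\theta_l$ has at most countably many atoms. The regressor may vanish at points of $\Omega$, so uniform persistence of excitation is not assumed.

We say that a rate $\lambda<0$ is \emph{attained} if there is $\omega_0$ with the following property. For every typical reference there are $K,r>0$ such that, for all $\omega\ge\omega_0$ and $\|\bxi(0)\|\le r$,
\begin{align}\label{eq:rate}
\|\bxi(t)\|\le Ke^{\lambda t}\|\bxi(0)\|,\qquad t\ge0.
\end{align}
Note that $K$ and $r$ do not depend on $\omega$, while $\mb z(0)\to\mb 0$ as $\omega\to\infty$. Hence, if $\|\mb e(0)\|<r$, then \emph{any} mismatch is identified from \emph{any} initial estimate once $\omega$ is large enough.

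Two lemmas will be used in what follows.

\begin{lemma}\label{le:graph}
We have $\mu_0\le\tilde\mu\le\min_i(c_i+d_i)$. The left bound is reached for equal gains, and the right bound when neighbors always have different gains. Two gain values can always be assigned so that $\tilde\mu\ge\min_i(c_i+d_i/2)$.
\end{lemma}
\begin{IEEEproof}
The matrix $\tM$ is a direct sum of principal submatrices of $\mb M$, which gives the first two claims. For the last, assign the gains by a cut of maximum weight. At least half of each $d_i$ crosses the cut, since otherwise moving node $i$ would increase its weight. Now apply Gershgorin's theorem.
\end{IEEEproof}

\begin{lemma}[Furstenberg--Kesten, Oseledets \cite{Arnold98}]\label{le:FK}
Let $\mb B$ be a continuous matrix function on $\Omega$, and let $\Psi(t)$ be the transition matrix of $\dot{\mb y}=\mb B(\mb s(t))\mb y$ over $[0,t]$. Then $t^{-1}\log\|\Psi(t)\|$ converges, $\nu$-a.e.\ and in $L^1(\nu)$, to a constant, the largest Lyapunov exponent. For $\nu$-a.e.\ $\mb s^0$, the growth rate of each nonzero solution exists and is one of the Lyapunov exponents. Their sum, with multiplicity, is $\av{\tr\mb B}$.
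\end{lemma}

\section{Analytical Results}
In this section, we first compute the rate produced by fast estimation. Then we treat general regressors and global convergence, and we close with bounds that hold for all gains.

\subsection{Exact Rate Under Fast Estimation}
Suppose that the $l$th parameter enters only the $l$th equation:
\begin{align}\label{eq:diag}
\mb G(\mb x)=\begin{bmatrix}\diag(g_1(\mb x),\dots,g_m(\mb x))\\ \mb 0\end{bmatrix},\quad m\le n.
\end{align}
We call the first $m$ coordinates \emph{adapted}. Let $\mb J_0$ and $\mb H_0$ be the principal blocks of $\mb J$ and $\mb H$ on the other $n-m$ coordinates. Let $\Lambda_0(\mu)$ be the largest Lyapunov exponent of $\dot{\mb y}=(\mb J_0(\mb s)-\mu\mb H_0)\mb y$, with $\Lambda_0=-\infty$ if $m=n$. Thus $\Lambda_0(0)$ is the conditional exponent of Pecora and Carroll \cite{Pecora90}. Define
\begin{align}\label{eq:Lambda}
\Lambda=\max\Big\{\max_{l\le m}\frac{\av{J_{ll}}-\tilde\mu H_{ll}}2,\ \max_{\mu\in\operatorname{spec}\mb M}\Lambda_0(\mu)\Big\}.
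\end{align}

\begin{theo}\label{th:exact}
Let Assumptions \ref{as:ref} and \ref{as:res} hold. Let $\mb G$ have the form \eqref{eq:diag}, with $|g_1|,\dots,|g_m|$ pairwise distinct $\nu$-a.e., and let $H_{ll}\ge0$ for $l\le m$.

(a) Every rate $\lambda$ with $\Lambda<\lambda<0$ is attained.

(b) For $\nu$-a.e.\ reference, the following converse holds. If \eqref{eq:rate} is satisfied with fixed $K$ and $\lambda\in\mathbb R$, for an unbounded set of $\omega$ and all sufficiently small $\bxi(0)$, then $\lambda\ge\Lambda$. If $\nu$ is carried by a periodic orbit, then the largest Floquet exponent of \eqref{eq:err} at $\bxi=\mb 0$ tends to $\Lambda$ as $\omega\to\infty$.

(c) Let $\mb H=\mb I$. Fix $D\ge w\ge0$ and a finite set of values for the $\kappa_i$ that satisfies Assumption \ref{as:res}. Consider all networks, of any size, with
\[
c_i+d_i\le D,\qquad c_i+\sum_{j:\kappa_j\ne\kappa_i}a_{ij}\ge w,\qquad\forall i.
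\]
Every negative rate above
\[
\Lambda'=\max\Big\{\max_{l\le m}\frac{\av{J_{ll}}-w}2,\ \Lambda_0(0)\Big\}
\]
is attained in the norm $\max_i\|\bxi_i\|$, with the same $\omega_0,K,r$ for all these networks.

{\bf Proof}: see Appendix \ref{ap:exact}.
\end{theo}

\begin{remark}
The pair $(e_{il},z_{il})$ rotates with frequency $\omega\kappa_ig_l$. Pairs with different frequencies exchange no energy on average, and each pair keeps half of its energy in $e_{il}$. This explains the form of \eqref{eq:Lambda}. The matrix $\tM$ is the pinned Laplacian of a network in which every link between unequal gains has been replaced by a pinning controller of the same weight at each end.
\end{remark}

\subsection{General Regressors}
Without the structure \eqref{eq:diag}, we still obtain a relaxation of \eqref{eq:pin}. We take $\mb F$ symmetric, since only its quadratic form matters.

\begin{theo}\label{th:general}
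Let Assumptions \ref{as:ref} and \ref{as:res} hold, let $\mb H^{(s)}\succeq\mb 0$, and let $\mb J^{(s)}\preceq\mb F$ on $\Omega$. Suppose that for some $\alpha>0$
\begin{align}
\mb F-\tilde\mu\mb H^{(s)}&\preceq-2\alpha\mb I,\label{eq:c1}\\
\mb v^T(\mb F-\mu_0\mb H^{(s)})\mb v&\le-\alpha\|\mb v\|^2,\label{eq:c2}
\end{align}
where \eqref{eq:c2} is required only for $\mb v\in\ker\mb G(\mb s)^T$, at the points $\mb s\in\Omega$ where $\mb G$ has rank $m$. Then every rate in $(-\alpha,0)$ is attained.

{\bf Proof}: see Appendix \ref{ap:general}.
\end{theo}

\begin{remark}
If $m=n$, then \eqref{eq:c2} is void. What remains is \eqref{eq:pin} with $\tM$ in place of $\mb L+\mb C$.
\end{remark}

\subsection{Global Convergence Without Pinning}
If the regressor is square and uniformly definite, widely separated gains give a global result. Assumptions \ref{as:ref} and \ref{as:res} are not needed here. Give each node a positive integer label $\chi_i$, and set $k_i=\omega^{2\chi_i}$ with $\omega>1$.

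\begin{theo}\label{th:global}
Let $m=n$ and $\bSi=\mb H^{(s)}\succ\mb 0$. Let the reference exist for $t\ge0$, and suppose that for all $\mb x\in\mathbb R^n$ and $t\ge0$
\begin{gather*}
(\mb x-\mb s)^T[\mb f(\mb x)-\mb f(\mb s)]\le(\mb x-\mb s)^T\mb F(\mb x-\mb s),\\
\|\mb f(\mb x)-\mb f(\mb s)\|\le\ell\|\mb x-\mb s\|.
\end{gather*}
Suppose that, for a constant matrix $\mb B$ and all $\mb x$,
\begin{align}\label{eq:q}
\|\bSi^{-1/2}\mb G(\mb x)\mb B\bSi^{-1/2}-\mb I\|\le q<1,
\end{align}
and that for some $\alpha>0$
\begin{align}\label{eq:glob}
\mb F-\lambda_{\min}\big((1-q)\tM+q\mb M\big)\bSi\preceq-\alpha\mb I.
\end{align}
Then there are $\omega_0$ and $\lambda<0$ such that, for $\omega\ge\omega_0$, every solution satisfies $\|\bxi(t)\|\le2e^{\lambda t}\|\bxi(0)\|$. These constants depend on the network only through $\alpha$ and an upper bound $D$ on the $c_i+d_i$.

{\bf Proof}: see Appendix \ref{ap:global}.
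\end{theo}

\begin{remark}
Condition \eqref{eq:glob} is \eqref{eq:pin} with the off-diagonal entries between unequal gains multiplied by $q$. If neighbors have different labels, it holds with $\mb C=\mb 0$ as soon as
\begin{align}\label{eq:degree}
\mb F\prec(1-q)\,(\min_id_i)\,\mb H^{(s)}.
\end{align}
A constant invertible $\mb G$ has $q=0$. If $\mb H=\mb I$ and $\mb G$ is diagonal with entries in $[g_-,g_+]$, $g_->0$, we may take $q=(g_+-g_-)/(g_++g_-)$.
\end{remark}

\subsection{Limits for Arbitrary Gains}
Let $\Phi(t)$ be the transition matrix of the linearization of \eqref{eq:err} at $\bxi=\mb 0$, and let $\lambda_{\rm top}=\limsup_{t\to\infty}t^{-1}\log\|\Phi(t)\|$.

\begin{theo}\label{th:limits}
Let the gains $k_i>0$ be arbitrary.

(a) Under Assumption \ref{as:ref}, every typical reference has
\begin{align}\label{eq:liou}
\lambda_{\rm top}\ge\frac{\av{\tr\mb J}-\bar\mu\tr\mb H}{n+m},\quad \bar\mu=\frac1N\sum_i(c_i+d_i).
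\end{align}
If all gains are equal, the same holds with $\mu_0$ in place of $\bar\mu$.

(b) Let $\mb H=\mb I_3$, $\mb f(\mb x)=(-x_2,x_1,ax_3)$, $\mb s=(\cos t,\sin t,0)$ and
\[
\mb G(\mb x)=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&x_1&x_2\end{bmatrix}.
\]
If $a>\mu_0$, then $\lambda_{\rm top}>0$.

{\bf Proof}: see Appendix \ref{ap:limits}.
\end{theo}

\begin{remark}
Take $\mb f(\mb x)=a\mb x$ with $a>0$, $\mb s=\mb 0$, $\mb G=\mb H=\mb I$ and $\mb C=\mb 0$, on a regular network of degree $d$. By (a), equal gains never stabilize it, and no gains give exponential stability if $a\ge d$. By Theorem \ref{th:global}, unequal gains do so whenever $a<d$. Thus \eqref{eq:degree} is sharp in this case. In (b), the regressor has full row rank along the reference and is persistently exciting. A single parameter in excess of the number of states is enough to make pinning necessary again.
\end{remark}

\section{Numerical Example}
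As in \cite{Manaffam15}, we take $\mb H=\mb I_3$ and the Lorenz system
\[
\mb f(\mb x)=\begin{bmatrix}\sigma(x_2-x_1)\\ \rho x_1-x_2-x_1x_3\\ x_1x_2-\beta x_3\end{bmatrix},\quad(\sigma,\rho,\beta)=(10,28,\tfrac83).
\]
The regressors of $\sigma,\rho,\beta$ are $g_1=x_2-x_1$, $g_2=x_1$ and $g_3=-x_3$. Nonzero constant factors in them, such as the one used in \cite{Manaffam15}, change nothing below. Let $P$ be a nonempty set of parameters that are mismatched and adapted, the others being nominal. After reordering the coordinates, $\mb G$ has the form \eqref{eq:diag}.

\begin{theo}\label{th:lorenz}
Let $\nu$ satisfy Assumption \ref{as:ref} for the Lorenz flow and not be a point mass. Then the hypotheses of Theorem \ref{th:exact} hold for every network, every $P$ and all $\kappa_i>0$, and $\Lambda$ is given by
\[
\begin{array}{l|l}
P&-\Lambda\\\hline
\{\sigma,\rho,\beta\}&(1+\tilde\mu)/2\\
\{\sigma,\rho\}\text{ or }\{\rho\}&\min\{(1+\tilde\mu)/2,\ \beta+\mu_0\}\\
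\{\rho,\beta\}&\min\{(1+\tilde\mu)/2,\ \sigma+\mu_0\}\\
\{\sigma,\beta\}&\min\{(\beta+\tilde\mu)/2,\ 1+\mu_0\}\\
\{\sigma\}&\min\{(\sigma+\tilde\mu)/2,\ \alpha_\nu+\mu_0\}\\
\{\beta\}&\min\{(\beta+\tilde\mu)/2,\ \mu_0\}
\end{array}
\]
where $\alpha_\nu\in[1,11/6]$ depends only on $\nu$. In particular, if $P\ne\{\beta\}$, then $\Lambda\le-1/2$, even when $\mb C=\mb L=\mb 0$. If $P=\{\beta\}$ and $\mb C=\mb 0$, then $\Lambda=0$.

{\bf Proof}: see Appendix \ref{ap:lorenz}.
\end{theo}

The theorem covers every nonconstant periodic orbit, and the physical measure of the Lorenz attractor \cite{Tucker02}. As an instance, take one uncoupled Lorenz system whose parameter $\rho$ is replaced by a variable $\varrho$ with
\[
\dot\varrho=-k\,x_1(x_2-s_2).
\]
It receives one scalar signal and no state feedback. For a typical reference and large $k$, we have $\mb x-\mb s\to\mb 0$ and $\varrho\to\rho$ exponentially, provided that $\|\mb x(0)-\mb s^0\|^2+(\varrho(0)-\rho)^2/k\le r^2$.

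\begin{remark}
The restriction on the initial state cannot be removed. If $\mb C=\mb 0$, then $\mb x_i\equiv\mb 0$, $\hat{\bga}_i\equiv\bga_i$ solves \eqref{eq:net} and does not approach the reference. Hence $r\le\|\mb s^0\|$ in Theorem \ref{th:exact}(c). Since the attractor contains the origin, $r$ must also depend on the reference.
\end{remark}

The network simulated in \cite{Manaffam15} is complete, with $N=100$, $a_{ij}=1$, $c_i=1$ and all three parameters adapted. It has $\mu_0=1$, while the matrix $\mb F$ given there has $F_{11}=20.42$. So \eqref{eq:pin} fails. Theorem \ref{th:lorenz} gives the following values of $\Lambda$.
\[
\begin{array}{l|c|c}
\text{gains}&c_i=1&c_i=0\\\hline
\text{all equal}&-1&-0.5\\
\text{two groups of }50&-26&-25.5\\
\text{all different}&-50.5&-50
\end{array}
\]
Here $\tr\mb J=-41/3$. For $c_i=1$, Theorem \ref{th:limits} gives $\lambda_{\rm top}>-52.3$ for all gains, and $\lambda_{\rm top}>-2.78$ for equal gains. Thus large unequal gains come within $4\%$ of the best rate that any gains can give, and they are $18$ times faster than any equal gains. These numbers are evaluated from the theorems and are not simulated. We have not computed $\omega_0$, so we make no claim about the particular value $k_i=10$ used in \cite{Manaffam15}.

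\section{Conclusion}
Here, we have shown that fast decentralized estimators can stabilize a mismatched network, and that unequal gains turn its links into pinning controllers. For nonresonant regressors of the form \eqref{eq:diag}, the best local rate that holds uniformly for large gains is \eqref{eq:Lambda}. For Lipschitz nodes and regressors satisfying \eqref{eq:q}, a degree condition gives global convergence without pinning. For chaotic references, we have not shown that the Lyapunov exponent at fixed $\omega$ tends to $\Lambda$, since the converse concerns bounds that are uniform in $\omega$. Noise, delays and unmodeled dynamics, which limit the usable gains in practice, have not been considered.

\appendices
\section{Proof of Theorem \ref{th:exact}}\label{ap:exact}
We first need an averaging lemma, valid for any $\mb G$. Put
\[
\cS_x=\diag_i\left(\kappa_i\begin{bmatrix}\mb 0&\mb G(\mb x_i)\\-\mb G(\mb x_i)^T&\mb 0\end{bmatrix}\right),
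\]
and let $\cS_s$ be the same matrix with all $\mb x_i=\mb s$. Let $\cA(\mb s)$ map $(\mb e,\mb z)$ to $((\mb I\otimes\mb J(\mb s)-\mb M\otimes\mb H)\mb e,\mb 0)$. For $\tau\ge1$, define
\begin{align*}
\cA_\tau(\mb s)&=\frac1\tau\int_0^\tau e^{-u\cS_s}\cA\,e^{u\cS_s}\,du,\\
\cX(\mb s)&=\int_0^\tau\Big(1-\frac u\tau\Big)e^{-u\cS_s}\cA\,e^{u\cS_s}\,du.
\end{align*}
The $u$-derivative of $e^{-u\cS_s}\cA e^{u\cS_s}$ is its commutator with $\cS_s$. Integration by parts therefore gives
\begin{align}\label{eq:comm}
\cA+[\cX,\cS_s]=\cA_\tau.
\end{align}

If \eqref{eq:diag} holds, let $\|\bxi\|_\infty$ be the largest length among the pairs $(e_{il},z_{il})$, $l\le m$, and the vectors $(e_{i,m+1},\dots,e_{in})$. It differs from $\max_i\|\bxi_i\|$ by a factor of at most $\sqrt{m+1}$. In the next lemma, $\|\cdot\|$ is either this norm or the Euclidean one. In both cases, $\dot{\bet}=\omega\cS_{x(t)}\bet$ preserves the norm for all continuous paths $\mb x_i(t)$.

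\begin{lemma}\label{le:avg}
Let Assumption \ref{as:ref} hold, let $\lambda<0$, and let $\Delta\ge0$ be continuous on $\Omega$ and positive $\nu$-a.e. Suppose that there are $C_0,T>0$, a continuous $b>0$ on $\Omega$ with $\av{\log b}<\lambda T$, and for each $\tau\ge1$ a continuous matrix function $\cB_\tau$, such that:

(i) $\|\cA_\tau-\cB_\tau\|\le C_0/(1+\tau\Delta)$ on $\Omega$;

(ii) for all $\mb s^0\in\Omega$, all $\omega$ and all continuous paths $\mb x_i(t)$, the transition matrix of $\dot{\bet}=(\omega\cS_x+\cB_\tau(\mb s))\bet$ over $[0,T]$ has norm at most $b(\mb s^0)$.

Then $\lambda$ is attained. The constants $\omega_0,K,r$ depend on the network only through $\Delta,C_0,T,b$ and upper bounds on the $c_i+d_i$ and the $\kappa_i$.
\end{lemma}

\begin{IEEEproof}
All constants below have the stated dependence, and none depends on $\omega$. Among those written with the letter $C$, only $C_\tau$ depends on $\tau$, and it may increase from line to line. Since $e^{u\cS_s}$ is an isometry and $\mb J,\mb G$ are $C^1$, we have $\|\cA_\tau\|\le\|\cA\|\le C_1$ and $\|\cX\|+\|\dot{\cX}\|\le C_\tau$ along references in $\Omega$.

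Let $0<\varepsilon\le1$, and consider a nonzero solution on an interval starting at $0$ on which $\|\bxi\|\le\varepsilon$. Writing $\mb f(\mb x_i)-\mb f(\mb s)=\int_0^1\mb J(\mb s+v\mb e_i)\,dv\,\mb e_i$, we put \eqref{eq:err} in the form
\[
\dot{\bxi}=(\omega\cS_x+\cA+\cN)\bxi,\quad \|\cN\|+\|\cS_x-\cS_s\|\le C_2\varepsilon.
\]
The term $\omega\cS_x$ is kept exact, because its linearization error would be of order $\omega\varepsilon$. For $\omega\ge2C_\tau$, put $\bet=(\mb I+\cX/\omega)\bxi$, so that $\frac12\|\bxi\|\le\|\bet\|\le\frac32\|\bxi\|$. By \eqref{eq:comm},
\begin{align*}
\dot{\bet}={}&\omega\cS_x\bet+\big(\cA_\tau+\cN+[\cX,\cS_x-\cS_s]\big)\bxi\\
&+\omega^{-1}\big(\dot{\cX}+\cX\cA+\cX\cN\big)\bxi.
\end{align*}
Expressing $\bxi$ through $\bet$ and using (i), we obtain
\begin{align}
\dot{\bet}&=(\omega\cS_x+\cB_\tau+\cE)\bet,\nonumber\\
\|\cE\|&\le\frac{C_0}{1+\tau\Delta(\mb s)}+C_\tau\Big(\varepsilon+\frac1\omega\Big).\label{eq:normal}
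\end{align}
Given $\tau$, choose $\varepsilon$ and $\omega_0\ge2C_\tau$ so that the last term is at most $1/\tau$ for $\omega\ge\omega_0$. Then $\|\cE\|\le\delta_\tau:=C_0/(1+\tau\Delta)+1/\tau$, and
\[
\|\cB_\tau\|+\|\cE\|\le C_3:=C_1+2C_0+1.
\]
Since $\omega\cS_x$ generates isometries, $y(t)=\log\|\bet(t)\|$ is $C_3$-Lipschitz. The same growth bound holds for the system in (ii). Variation of constants now gives
\begin{align}\label{eq:step}
y(t+T)-y(t)\le\log b_\tau(\mb s(t)),
\end{align}
where
\[
b_\tau(\mb s^0)=b(\mb s^0)+e^{C_3T}\int_0^T\delta_\tau(\mb s(u))\,du
\]
is continuous on $\Omega$. By the invariance of $\nu$,
\[
\av{\log b_\tau}\le\av{\log b}+Te^{C_3T}\av{\delta_\tau}/\min_\Omega b.
\]
By dominated convergence, $\av{\delta_\tau}\to0$ as $\tau\to\infty$. Fix $\tau$ with $\av{\log b_\tau}<\lambda T$. This also fixes $\varepsilon$ and $\omega_0$.

For $t\ge T$, integrate \eqref{eq:step} over $[0,t-T]$. The left side becomes $\int_{t-T}^ty-\int_0^Ty$, so the Lipschitz bound yields
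\[
y(t)-y(0)\le C_3T+\frac1T\int_0^{t-T}\log b_\tau(\mb s(u))\,du.
\]
For a typical reference, the right side is at most $\lambda t$ plus a constant that depends neither on $\omega$ nor on $\bxi(0)$. For $t\le T$ we have $y(t)-y(0)\le C_3T$. Hence \eqref{eq:rate} holds with some $K\ge1$ as long as $\|\bxi\|\le\varepsilon$. With $r=\varepsilon/(2K)$, the level $\varepsilon$ is never reached, and \eqref{eq:rate} holds for all $t\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:exact}]
Let $\Delta$ be the minimum of the numbers $\kappa_i|g_l|$ and $\big|\kappa_i|g_l|-\kappa_j|g_p|\big|$ with $(\kappa_i,l)\ne(\kappa_j,p)$. It is continuous and positive $\nu$-a.e.

The matrix $e^{u\cS_s}$ rotates each pair $(e_{il},z_{il})$ and fixes the unadapted coordinates. Let
\[
\mb v_{il}(u)=(\cos(\kappa_ig_lu),\ \sin(\kappa_ig_lu))^T,
\]
and let $A_{il,jp}$ denote the entries of $\mb I\otimes\mb J-\mb M\otimes\mb H$. The block of $e^{-u\cS_s}\cA e^{u\cS_s}$ between two pairs is $A_{il,jp}\mb v_{il}\mb v_{jp}^T$. If a coordinate is unadapted, its vector $\mb v$ is replaced by $1$.

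If $l=p$ and $\kappa_i=\kappa_j$, then $\mb v_{il}\mb v_{jp}^T$ is $\frac12\mb I_2$ plus terms of frequency $2\kappa_ig_l$. Every other block that involves a pair contains only frequencies of modulus at least $\Delta$. Moreover,
\begin{align}\label{eq:osc}
\Big|\frac1\tau\int_0^\tau\cos(\phi u+\psi)\,du\Big|\le\frac3{1+\tau|\phi|}.
\end{align}
Hence (i) holds with $\cB_\tau=\cB$, where, after grouping the variables by coordinate,
\begin{align*}
\cB={}&\bigoplus_{l\le m}\tfrac12\big(J_{ll}\mb I_N-H_{ll}\tM\big)\otimes\mb I_2\\
&\oplus\big(\mb I_N\otimes\mb J_0-\mb M\otimes\mb H_0\big).
\end{align*}
Let $\Psi(t)$ be the transition matrix of $\cB(\mb s(t))$. Its $l$th block has norm
\begin{align}\label{eq:block}
\exp\Big(\frac12\int_0^t\big(J_{ll}(\mb s(u))-\tilde\mu H_{ll}\big)\,du\Big),
\end{align}
and its last block splits along the eigenvectors of $\mb M$. So its largest Lyapunov exponent is $\Lambda$.

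(a) The matrix $\cS_x$ respects the same blocks. It is skew-symmetric on the first $m$ and zero on the last. Differentiating the squared length of the $l$th block of $\bet$ shows that the bound \eqref{eq:block} survives the addition of $\omega\cS_x$. Thus (ii) holds with $b=\|\Psi(T)\|$. By Lemma \ref{le:FK}, $\av{\log b}<\lambda T$ for large $T$, and Lemma \ref{le:avg} applies.

(b) The linearization of \eqref{eq:err} is $\dot{\bxi}=(\omega\cS_s+\cA)\bxi$. Call its transition matrix $\Phi_\omega(t)$. For this system, \eqref{eq:normal} holds with $\cS_x=\cS_s$ and $\varepsilon=0$. The matrices $\cS_{s(t)}$ commute with each other and with every $\cB(\mb s(t'))$, because $\tM$ joins only nodes with equal $\kappa_i$. So the transition matrix of $\omega\cS_s+\cB$ is $\mathcal R_\omega(t)\Psi(t)$, where
\[
\mathcal R_\omega(t)=\exp\Big(\omega\int_0^t\cS_{s(u)}\,du\Big)
\]
is orthogonal and commutes with $\Psi(t)$.

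By Fubini's theorem, $\nu$-a.e.\ reference has $\Delta(\mb s(u))>0$ for a.e.\ $u$. Fix $t$, and let first $\omega\to\infty$ and then $\tau\to\infty$. Then $\cX/\omega\to\mb 0$ and $\int_0^t\|\cE\|\to0$. Variation of constants gives
\begin{align}\label{eq:lim}
\lim_{\omega\to\infty}\|\Phi_\omega(t)-\mathcal R_\omega(t)\Psi(t)\|=0.
\end{align}
The hypothesis of (b) implies $\|\Phi_\omega(t)\|\le Ke^{\lambda t}$ for an unbounded set of $\omega$. By \eqref{eq:lim}, $\|\Psi(t)\|\le Ke^{\lambda t}$ for all $t$, so $\Lambda\le\lambda$ by Lemma \ref{le:FK}.

For a reference of period $T$, the matrices $\mathcal R_\omega(T)\Psi(T)$ and $\Psi(T)$ have the same spectral radius $e^{\Lambda T}$. The spectral radius is uniformly continuous on bounded sets, so \eqref{eq:lim} proves the last claim.

(c) Use $\|\cdot\|_\infty$, and form $\Delta$ from the whole finite set of values of the $\kappa_i$. Since $\sum_j|M_{ij}|\le2D$, the constant $C_0$ in (i) is the same for all the networks.

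The matrix $\tM$ has nonpositive off-diagonal entries and row sums at least $w$. At a node $i$ where the $l$th pair $\bet_{il}$ is longest, we therefore have
\[
\sum_j\tilde M_{ij}\bet_{il}^T\bet_{jl}\ge w\|\bet_{il}\|^2.
\]
So, along the system in (ii), $\max_i\|\bet_{il}\|$ grows at a rate of at most $(J_{ll}-w)/2$. The unadapted block has the transition matrix $e^{-t\mb M}\otimes\Psi_0(t)$, where $\Psi_0$ is that of $\mb J_0$. The factor $e^{-t\mb M}$ is nonnegative with row sums at most one. Thus (ii) holds with $b$ equal to the Euclidean norm of the transition matrix, over $[0,T]$, of
\[
\diag_{l\le m}\big((J_{ll}-w)/2\big)\oplus\mb J_0.
\]
This system does not depend on the network, and its largest exponent is $\Lambda'$. We conclude as in (a).
\end{IEEEproof}

\section{Proof of Theorem \ref{th:general}}\label{ap:general}
\begin{IEEEproof}
Let $\Delta$ be the minimum of the numbers $\kappa_i\theta_l$ and $|\kappa_i\theta_l-\kappa_j\theta_p|$ with $\kappa_i\ne\kappa_j$. It is continuous and positive $\nu$-a.e. We claim that for some $C_0$
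\begin{align}\label{eq:form}
\bxi^T\cA_\tau\bxi\le\Big(-\alpha+\frac{C_0}{1+\tau\Delta}\Big)\|\bxi\|^2.
\end{align}
This is clear where $\Delta=0$. Elsewhere, take a singular value decomposition $\mb G(\mb s)=\sum_l\theta_l\mb p_l\mb q_l^T$. The $\mb e_i$-component of $e^{u\cS_s}\bxi$ is $\mb e_i'+\mb e_i''(u)$, where $\mb e_i'$ is the projection of $\mb e_i$ on $\ker\mb G(\mb s)^T$ and
\[
\mb e_i''(u)=\sum_l\big(\mb p_l^T\mb e_i\cos(\kappa_i\theta_lu)+\mb q_l^T\mb z_i\sin(\kappa_i\theta_lu)\big)\mb p_l.
\]
The left side of \eqref{eq:form} is the mean over $[0,\tau]$ of the quadratic form of $\mb I\otimes\mb J-\mb M\otimes\mb H$ at $\mb e'+\mb e''(u)$.

By \eqref{eq:osc}, the following statements hold up to errors bounded by a constant times $\|\bxi\|^2/(1+\tau\Delta)$. Products of $\mb e'$ with $\mb e''$ have mean zero. Products of $\mb e_i''$ with $\mb e_j''$ have mean zero if $\kappa_i\ne\kappa_j$. The mean of $\|\mb e''\|^2$ is $(\|\bxi\|^2-\|\mb e'\|^2)/2$.

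So $\mb M$ may be replaced by $\tM$ in the part that is quadratic in $\mb e''$. That part is then at most $-2\alpha\|\mb e''\|^2$ by \eqref{eq:c1}. The part that is quadratic in $\mb e'$ is at most $-\alpha\|\mb e'\|^2$ by \eqref{eq:c2}. Adding their means proves \eqref{eq:form}.

Now apply Lemma \ref{le:avg} with $\cB_\tau=\cA_\tau-C_0(1+\tau\Delta)^{-1}\mb I$, $T=1$ and $b=e^{-\alpha}$. Property (ii) holds because $\cS_x$ is skew-symmetric and $\cB_\tau^{(s)}\preceq-\alpha\mb I$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:global}}\label{ap:global}
\begin{IEEEproof}
By \eqref{eq:q}, $\mb B$ is invertible and $\mb G$ is bounded. Write $\mb G_i=\mb G(\mb x_i)$ and $\omega_i=\omega^{\chi_i}$. All constants below depend only on $\ell,\mb H,\mb B,q,D$. Then $\dot{\mb e}_i=\mb r_i+\omega_i\mb G_i\mb z_i$, where $\|\mb r\|\le(\ell+2D\|\mb H\|)\|\mb e\|$. Let $0<\varepsilon\le1$ and
\begin{align*}
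V&=\tfrac12\|\bxi\|^2+V_1+\varepsilon V_2,\\
V_1&=\sum_{i,j:\,\chi_i>\chi_j}\frac{2a_{ij}}{\omega_i}\mb z_i^T\mb B\mb e_j,\\
V_2&=-\sum_i\frac1{\omega_i}\mb e_i^T\mb B^{-1}\mb z_i.
\end{align*}
The matrix $[a_{ij}]$ has norm at most $D$, so $|V_1|+|V_2|=O(\|\bxi\|^2/\omega)$. In $V_1$ we have $\omega_j/\omega_i\le1/\omega$, and hence
\[
\dot V_1=-\sum_{\chi_i>\chi_j}2a_{ij}\mb e_i^T\mb G_i\mb B\mb e_j+O(\|\bxi\|^2/\omega).
\]
Also,
\[
\frac d{dt}\frac{\|\bxi\|^2}2\le\sum_i\mb e_i^T\mb F\mb e_i-\sum_{i,j}M_{ij}\mb e_i^T\bSi\mb e_j.
\]
Add these, and put $y_i=\|\bSi^{1/2}\mb e_i\|$. A link with equal labels contributes at most $2a_{ij}y_iy_j$. By \eqref{eq:q}, a link with $\chi_i>\chi_j$ contributes
\[
2a_{ij}\mb e_i^T(\bSi-\mb G_i\mb B)\mb e_j\le2qa_{ij}y_iy_j.
\]
With the diagonal terms $-M_{ii}y_i^2$, these sum to at most $-\mb y^T((1-q)\tM+q\mb M)\mb y$. By \eqref{eq:glob},
\[
\frac d{dt}\Big(\tfrac12\|\bxi\|^2+V_1\Big)\le-\alpha\|\mb e\|^2+O(\|\bxi\|^2/\omega).
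\]
Next, let $\mb w_i=\mb B^{-1}\mb z_i$. By \eqref{eq:q}, $\mb w_i^T\mb G_i\mb B\mb w_i\ge(1-q)\mb w_i^T\bSi\mb w_i$. So there are $C_4,C_5>0$ with
\begin{align*}
\dot V_2&=\sum_i\Big(\mb e_i^T\mb B^{-1}\mb G_i^T\mb e_i-\mb w_i^T\mb G_i\mb B\mb w_i-\frac{\mb r_i^T\mb w_i}{\omega_i}\Big)\\
&\le C_4\|\mb e\|^2-C_5\|\mb z\|^2+O(\|\bxi\|^2/\omega).
\end{align*}
Fix $\varepsilon\le\alpha/(2C_4)$, and put $\lambda=-\frac14\min\{\alpha/2,\varepsilon C_5\}$. For large $\omega$, we have $\frac14\|\bxi\|^2\le V\le\|\bxi\|^2$ and $\dot V\le2\lambda\|\bxi\|^2\le2\lambda V$. This gives the estimate, and with it the existence of the solution for all $t\ge0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:limits}}\label{ap:limits}
\begin{IEEEproof}
(a) The linearization has dimension $N(n+m)$ and trace $N(\tr\mb J-\bar\mu\tr\mb H)$. Since $\|\Phi\|^{N(n+m)}\ge|\det\Phi|$, Liouville's formula gives \eqref{eq:liou}. For equal gains, let $\mb M\mb v=\mu_0\mb v$. The vectors with $\bxi_i=v_i\boldsymbol\zeta$, $\boldsymbol\zeta\in\mathbb R^{n+m}$, form an invariant subspace on which the trace is $\tr\mb J-\mu_0\tr\mb H$. The same argument applies there.

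(b) Let $\tilde{\bga}_i=\bga_i-\hat{\bga}_i$, $y_i=e_{i3}$, and
\[
p_i=\tilde\gamma_{i3}\cos t+\tilde\gamma_{i4}\sin t,\quad q_i=\tilde\gamma_{i4}\cos t-\tilde\gamma_{i3}\sin t.
\]
With $\mb K=\diag(k_i)$, the linearization contains the closed subsystem
\[
\dot{\mb y}=(a\mb I-\mb M)\mb y+\mb p,\quad\dot{\mb p}=\mb q-\mb K\mb y,\quad\dot{\mb q}=-\mb p.
\]
It has a nonzero solution proportional to $e^{\lambda t}$, $\lambda>0$, if the symmetric matrix
\[
(\lambda-a)\mb I+\mb M+\frac{\lambda}{1+\lambda^2}\mb K
\]
is singular. Its smallest eigenvalue is continuous in $\lambda$, equals $\mu_0-a<0$ at $\lambda=0$, and tends to $+\infty$. So it vanishes at some $\lambda>0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:lorenz}}\label{ap:lorenz}
\begin{IEEEproof}
The $g_l$ are linearly independent linear forms. So the set where $\Delta$ of Appendix \ref{ap:exact} vanishes lies in finitely many planes through the origin. To verify the hypotheses, it suffices to show that each such plane $\Pi$ has $\nu(\Pi)=0$.

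Suppose that $\nu(\Pi)>0$. By ergodicity, a.e.\ orbit lies in $\Pi$ for a set of times of positive measure. Orbits are analytic in $t$, so a.e.\ orbit stays in $\Pi$. Thus $\Pi$ contains the support of $\nu$, which consists of orbits that are bounded for all $t\in\mathbb R$. On such an orbit, put $x=s_1$ and $v=\dot x=\sigma(s_2-s_1)$. Then
\begin{align*}
\dot v&=-(\sigma+1)v+\sigma(\rho-1-s_3)x,\\
\dot s_3&=x^2+xv/\sigma-\beta s_3.
\end{align*}
If the equation of $\Pi$ does not involve $s_3$, it reads $x=0$ or $\dot x=ax$. Boundedness then makes $x$ constant. Otherwise it reads $s_3=ax+bv$. Differentiating and substituting, we get $R(x)\dot x=Q(x)$, where $Q$ is a polynomial and
\[
R(x)=a+b(\beta-\sigma-1)-(\sigma b^2+1/\sigma)x
\]
has degree exactly one. If $U'=RQ$, then $\frac d{dt}U(x)=Q(x)^2$. The invariance of $\nu$ gives $\av{Q^2}=0$, so $R(x)\dot x=0$ on the support. Hence $R(x)^2$ is constant along each orbit, and so is $x$.

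In both cases $s_2=x$ is constant. So is $s_3$, being a solution of $\dot s_3=x^2-\beta s_3$ that is bounded on $\mathbb R$. The support therefore consists of equilibria, and the ergodic measure $\nu$ is a point mass. This is a contradiction.

It remains to evaluate \eqref{eq:Lambda}. We have
\[
\mb J=\begin{bmatrix}-\sigma&\sigma&0\\ \rho-s_3&-1&-s_1\\ s_2&s_1&-\beta\end{bmatrix},
\]
whose diagonal gives the first term. Since $\mb H=\mb I$, the second term is $\Lambda_0(0)-\mu_0$.

If two parameters are adapted, $\Lambda_0(0)$ is the remaining diagonal entry. If $P=\{\rho\}$, then $\mb J_0$ is bounded and triangular with diagonal $(-\sigma,-\beta)$, so $\Lambda_0(0)=-\beta$. If $P=\{\sigma\}$, then $\mb J_0^{(s)}=\diag(-1,-\beta)$, so $\alpha_\nu:=-\Lambda_0(0)\ge1$. The trace gives $\alpha_\nu\le(1+\beta)/2=11/6$.

If $P=\{\beta\}$, then $\mb y=(s_1,s_2)$ itself solves $\dot{\mb y}=\mb J_0\mb y$. For a.e.\ reference this solution is nonzero, bounded and, by Poincar\'e's theorem, recurrent. So one exponent is $0$. By Lemma \ref{le:FK} the other is $-\sigma-1$, and hence $\Lambda_0(0)=0$.
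\end{IEEEproof}

\end{document}
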